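# Sibuya copulas and a de Finetti theorem for heterogeneous default times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the default model of Hofert and Vrins, the cumulative hazard of each name is an individual deterministic function plus a common increasing process with independent increments. Their formula for the joint survival function implies that Sibuya's dependence function does not depend on which names are chosen. We remove the assumption of independent increments and prove the converse. For an infinite sequence of default times whose margins satisfy a growth condition, this symmetry alone forces the existence of a common process, unique in law. The growth condition is necessary and sufficient for proportional marginal hazard rates. For exponential margins with rates $\lambda_1\le\lambda_2\le\dots$, it reads $\sum_k 1/(k\lambda_k)=\infty$. If the dependence functions are also positive products over their ordered arguments, no growth condition is needed and the process has independent increments. An error bound for finite portfolios, an application to first-to-default contracts and an extension to several sectors are given.

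**Keywords.** Sibuya copulas, dependence function, de Finetti's theorem, default modeling, death processes.

**MSC2020.** 60G09, 62H05, 60E05, 60G51, 91G40.

## 1 Introduction

The *dependence function* of a vector of default times, in the sense of Sibuya (1959), is its joint survival function divided by the product of its marginal survival functions. The aim of this article is to determine when a symmetry of this function reveals a common hazard process.

Hofert and Vrins (2010) let name $i$ default when $M_i(t)+J_t$ reaches an independent exponential trigger. Here $M_i$ is deterministic and $J$ is a common increasing process with independent increments. Their main result, Theorem 2.4, gives the dependence function as
$$
\prod_{k=1}^d\frac{\psi_{J_{t_{(k)}}-J_{t_{(k-1)}}}(d-k+1)}{\psi_{J_{t_{(k)}}}(1)},\tag{1}
$$
where $\psi$ denotes the Laplace transform, $t_{(1)}\le\dots\le t_{(d)}$ are the ordered arguments and $t_{(0)}=0$. The default times need not be exchangeable, but (1) is the same for every choice of $d$ names. We call this property *Sibuya exchangeability*.

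Later work has developed in two directions. The first computes the joint law from given hazard processes. Sun et al. (2017) treat multivariate subordinators. Gueye and Quintos (2025) treat general increasing processes and determine when the conditional joint survival function is an ordered product.

The second direction recovers a model from the law. Mai et al. (2016) and Scherer and Sloot (2019) identify continuous survival functions of ordered product form with exogenous shock models. For exchangeable sequences, the common process is a Lévy subordinator in the Marshall–Olkin case (Mai and Scherer, 2009), an additive subordinator for shock models (Sloot, 2020), and an infinitely divisible process in the min-infinitely divisible case (Brück et al., 2023). Mai (2020) surveys this theory. These representations by a common process require identical margins. Barber et al. (2024) allow unequal margins under a different symmetry, in which densities rather than survival functions are reweighted.

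We turn the theorem of Hofert and Vrins into an equivalence for infinite sequences with unequal margins, and extend it to arbitrary increasing processes. Under a growth condition on the margins, Sibuya exchangeability characterizes the model. No product form, infinite divisibility or conditional independence is assumed. For proportional hazard rates the growth condition is exact: whenever it fails, we construct a Sibuya exchangeable sequence with negatively dependent pairs. The representation covers some sequences in which only finitely many names survive any positive time. There the common process cannot in general be recovered by a law of large numbers.

Section 2 presents the model and the main theorems. Section 3 treats finite portfolios and two further properties. Section 4 concerns first-to-default contracts, Section 5 several sectors, and Section 6 concludes. The longer proofs are collected in the Appendix.

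## 2 A default model and its characteristic symmetry

### 2.1 The default model with a common process

Names are indexed by a set $\mathcal I$, which is $\mathbb N$ or a finite initial segment of it. Default times $\tau_i$ take values in $(0,\infty]$, and monotonicity is meant in the weak sense. Throughout, the marginal survival functions have the form
$$
S_i(t)=S_0(t)e^{-M_i(t)},\qquad M_i(t)=\int_0^t\mu_i(s)\,ds,\qquad \inf_{i\in\mathcal I}\mu_i(s)=0\ \text{ for all }s.\tag{2}
$$
Here the $\mu_i\ge0$ are locally integrable Borel functions, and $S_0$ is a survival function that is positive on $[0,\infty)$ and may have jumps.

Any margins with locally integrable hazard rates $\lambda_i$ are of this form, with $\mu_i=\lambda_i-\inf_j\lambda_j$. So are the margins of Hofert and Vrins, after the drift $\inf_i\mu_i$ is moved into $J$.

A *common process* is a right-continuous increasing process $J$ with values in $[0,\infty]$ and $J_0=0$. We say that $(\tau_i)$ is *generated by* $J$ if it has the joint law of
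$$
\inf\{t\ge0:M_i(t)+J_t\ge E_i\},\qquad i\in\mathcal I,
$$
where the $E_i$ are independent unit exponentials, independent of $J$. The process has *independent increments* if its values at any finitely many increasing times are distributed as the partial sums of independent $[0,\infty]$-valued variables. Drift and killing are thus allowed.

**Definition 2.1.** The default times are *Sibuya exchangeable* if, for every $d$, the function
$$
\Omega_d(\mathbf t)=\frac{\mathbb P(\tau_{i_1}>t_1,\dots,\tau_{i_d}>t_d)}{S_{i_1}(t_1)\cdots S_{i_d}(t_d)},\qquad \mathbf t\in[0,\infty)^d,
$$
is the same for all ordered tuples of distinct names $i_1,\dots,i_d$.

Equivalently, there are functions $G_d$, namely $G_d(\mathbf t)=\Omega_d(\mathbf t)\prod_jS_0(t_j)$, such that for all distinct names
$$
\mathbb P(\tau_{i_1}>t_1,\dots,\tau_{i_d}>t_d)=G_d(\mathbf t)\prod_{j=1}^de^{-M_{i_j}(t_j)}.\tag{3}
$$
For identical margins this is ordinary exchangeability.

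### 2.2 A growth condition on the margins

For non-negative numbers $(x_i)_{i\in\mathcal I}$, put $x_{(k)}=\inf_{|F|=k}\max_{i\in F}x_i$. Applied at each time, this defines locally integrable functions $0=\mu_{(1)}\le\mu_{(2)}\le\dots$.

Consider a deterministic portfolio that starts with $N\le|\mathcal I|$ names and, while $k$ are left, loses names at rate $k\mu_{(k)}$. Precisely, set
$$
\theta_N=0,\qquad \theta_{k-1}=\inf\Big\{t\ge\theta_k:k\int_{\theta_k}^t\mu_{(k)}(s)\,ds\ge1\Big\},\quad k=N,\dots,2,
$$
with $\inf\emptyset=\infty$. The size of the portfolio at time $T$ is $\kappa_N(T)=\min\{k:\theta_k\le T\}$. For $\mathcal I=\mathbb N$, our growth condition is
$$
\sup_N\kappa_N(T)=\infty\quad\text{for every }T>0.\tag{D}
$$

**Lemma 2.2.** Suppose that $\mu_{(k)}\le c_kh$ for constants $c_k>0$ and a locally integrable function $h$. Then
$$
\sum_{k=\kappa_N(T)+1}^N\frac1{kc_k}\le\int_0^Th(s)\,ds.
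$$
In particular, (D) holds if $\sum_k1/(kc_k)=\infty$.

*Proof.* For each $k$ in the sum, $\theta_{k-1}\le T$ and $1/k\le c_k\int_{\theta_k}^{\theta_{k-1}}h$. Divide by $c_k$ and add. ∎

For example, (D) holds if $\liminf_i\mu_i$ is locally integrable, because this function dominates every $\mu_{(k)}$.

**Example 2.3 (Working example).** Let $S_i(t)=e^{-\lambda_it}$ with $0<\lambda_1\le\lambda_2\le\dots$. Then $\mu_{(k)}=\lambda_k-\lambda_1$, and (D) holds if $\sum_k1/(k\lambda_k)=\infty$. This is the classical condition for a death process with rates $k\lambda_k$ not to come down from infinity; compare Kingman (1982).

### 2.3 The joint survival function and its converse

**Theorem 2.4.** Let $(\tau_i)_{i\in\mathbb N}$ have margins of the form (2).

1. If the sequence is generated by a common process $J$, then it is Sibuya exchangeable, with
$$
\Omega_d(\mathbf t)=\frac{\mathbb E[\exp(-J_{t_1}-\dots-J_{t_d})]}{\prod_{j=1}^d\mathbb E[\exp(-J_{t_j})]}.\tag{4}
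$$
The law of the sequence determines the law of $J$.
2. Conversely, if (D) holds and the sequence is Sibuya exchangeable, then it is generated by a common process.
3. Whether or not (D) holds, the sequence is generated by a common process with independent increments if and only if it is Sibuya exchangeable and, for every $d$, there are positive functions $g_{d,k}$ with $\Omega_d(\mathbf t)=\prod_{k=1}^dg_{d,k}(t_{(k)})$. In this case $\Omega_d$ is given by (1).

*Proof.* See Appendix A.3. ∎

Part 1 is elementary, and Part 2 is the principal result. For identical margins, Part 2 is de Finetti's theorem. One direction of Part 3 is the theorem of Hofert and Vrins. The other extends the representation of Sloot (2020) to unequal margins, and allows jumps at fixed times.

The next theorem shows that (D) is the exact condition for proportional hazard rates, and more generally for hazard rates that are proportional up to a bounded factor.

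**Theorem 2.5.** Let the margins have hazard rates $\lambda_i$, $i\in\mathbb N$, with $a_ih\le\lambda_i\le Ca_ih$. Here $a_i>0$ and $C\ge1$ are constants, and $h\ge0$ is locally integrable and not almost everywhere zero. The following are equivalent.

- (a) Every Sibuya exchangeable sequence with these margins is generated by a common process.
- (b) Condition (D) holds.
- (c) $\sum_{k\ge1}1/(ka_{(k)})=\infty$, where $1/0=\infty$.

If they fail, there is a Sibuya exchangeable sequence with these margins and
$$
\Omega_d(\mathbf t)=2\prod_{j=1}^d(1-g(t_j))-\prod_{j=1}^d(1-2g(t_j)),\tag{5}
$$
where $0\le g\le1/2$, and $g(t)>0$ whenever $\int_0^th>0$. In particular, $\Omega_2(s,t)=1-2g(s)g(t)$.

*Proof.* See Appendix A.4. ∎

**Example 2.6 (Working example).** The representation holds for all Sibuya exchangeable sequences with the margins of Example 2.3 if and only if $\sum_k1/(k\lambda_k)=\infty$. It therefore holds for $\lambda_k=\log(k+2)\log\log(k+2)$. It fails for $\lambda_k=(\log(k+2))^{1+\varepsilon}$ with any $\varepsilon>0$.

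### 2.4 The resulting copulas

If the margins are continuous and tend to zero, the survival copula of the first $d$ names of a Sibuya exchangeable sequence is
$$
C(\mathbf u)=\Omega_d\big(S_1^-(u_1),\dots,S_d^-(u_d)\big)\prod_{i=1}^du_i,\qquad\mathbf u\in(0,1]^d,
$$
where $S_i^-$ is the generalized inverse. Under (D), inserting (4) for the common processes with $\mathbb E[e^{-J_t}]=S_0(t)$ gives all such copulas. Those of Hofert and Vrins belong to the subclass described in Part 3 of Theorem 2.4.

This subclass is proper. Take $J_t=Vt$ with a non-degenerate $V>0$. Then $\Omega_d(\mathbf t)=\psi_V(\sum_jt_j)/\prod_j\psi_V(t_j)$. By uniqueness of the law of $J$, this family of dependence functions is not of the form (1).

## 3 Properties of the representation

### 3.1 Finite portfolios

Part 2 of Theorem 2.4 is deduced from the following quantitative statement, which needs neither infinitely many names nor (D).

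**Theorem 3.1.** Let $(\tau_i)_{i\in\mathcal I}$ be Sibuya exchangeable with margins (2). Let $N\le|\mathcal I|$, $T>0$ and $\kappa=\kappa_N(T)\ge2$. Then there is a common process $J$ such that, for all $d\le N$ and $\mathbf t\in[0,T]^d$,
$$
\Big|G_d(\mathbf t)-\mathbb E\big[e^{-J_{t_1}-\dots-J_{t_d}}\big]\Big|\le40\,d\sqrt{\frac{\log\kappa}{\kappa}}.
$$

*Proof.* See Appendix A.2. ∎

By (3), the same bound holds for the joint survival probabilities of any $d$ names. In the working example, Lemma 2.2 gives $\kappa+1\ge(N+1)e^{-cT}$ if $\lambda_k\le\lambda_1+c$ for all $k$. It gives $\kappa+1\ge(N+1)^{\exp(-cT)}$ if $\lambda_k\le\lambda_1+c\log k$ for all $k$.

### 3.2 Positive dependence on the diagonal

Formula (4) and Jensen's inequality give
$$
\Omega_d(t,\dots,t)\ge1.\tag{6}
$$
Under (D), this holds for every Sibuya exchangeable sequence. For the sequence (5), strict convexity of $x\mapsto x^d$ gives $\Omega_d(t,\dots,t)<1$ whenever $d\ge2$ and $g(t)>0$.

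### 3.3 The common process need not be observable

Take $\lambda_k=\log(k+2)\log\log(k+2)$ in the working example. Then $\sum_kS_k(t)<\infty$ for all $t>0$, so almost surely only finitely many names survive any positive time. The same is true if these rates are used as idiosyncratic hazards together with the common process $V(t-1)_+$, where $V>0$ is non-degenerate. With positive probability all names then default before time $1$, and on that event the default times carry no information about $V$.

Thus the usual proof of de Finetti's theorem, which extracts the mixing variable from the sequence, is not available. We construct an auxiliary death process from the functions $G_d$ instead. Its survivors are repeatedly relabeled as the safest names.

## 4 An application to first-to-default contracts

Consider a contract on the first $d\ge2$ names of the working example, with maturity $T>0$, interest rate $\iota\ge0$ and recovery rate $R<1$. The first default time has survival function $\bar F(t)=\Omega_d(t,\dots,t)e^{-(\lambda_1+\dots+\lambda_d)t}$. As in Hofert and Vrins (2010, Section 4), the fair spread is
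$$
s^*=(1-R)\left(\frac{1-e^{-\iota T}\bar F(T)}{\int_0^Te^{-\iota t}\bar F(t)\,dt}-\iota\right).
$$

**Corollary 4.1.** The bound $s^*\le(1-R)(\lambda_1+\dots+\lambda_d)$ holds for every Sibuya exchangeable sequence with the margins of Example 2.3 if and only if $\sum_k1/(k\lambda_k)=\infty$.

*Proof.* The bound is the spread under independence, and $s^*$ decreases when $\bar F$ increases pointwise. If the series diverges, apply (6). Otherwise the sequence (5), with $h=1$, has $\Omega_d(t,\dots,t)<1$ for all $t>0$, and its spread exceeds the bound. ∎

## 5 Generalization to several sectors

Hofert and Vrins (2010, Section 5.1) also propose one process per sector, and compute the joint law when these processes are independent. The model with arbitrarily dependent sector processes has the following characterization.

**Proposition 5.1.** Let $\tau_{ci}$, $c\in\{1,\dots,p\}$, $i\in\mathbb N$, be default times. Suppose that the margins in each sector $c$ have the form (2), with functions $M_{ci}$, and satisfy (D). The following are equivalent.

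- (a) The dependence function of any tuple of distinct names depends on the names only through their sectors.
- (b) There are jointly defined common processes $J^1,\dots,J^p$ such that $(\tau_{ci})$ has the law of $(\inf\{t:M_{ci}(t)+J^c_t\ge E_{ci}\})$. Here the $E_{ci}$ are independent unit exponentials, independent of $(J^1,\dots,J^p)$.

*Proof.* See Appendix A.5. ∎

## 6 Conclusion

For infinite portfolios with margins (2) satisfying (D), a common additive hazard process exists exactly when Sibuya's dependence function does not depend on the names. Independent increments correspond exactly to the ordered product form. For proportional hazard rates, (D) cannot be weakened.

We do not claim that (D) is necessary for arbitrary time-dependent margins, or that the rate in Theorem 3.1 is optimal. For identical margins, Diaconis and Freedman (1980) obtain an error of order $d^2/N$.

## A Proofs

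### A.1 A positivity lemma

Assume (3). The functions $G_d$ are symmetric and right-continuous, and $G_d(t_1,\dots,t_{d-1},0)=G_{d-1}(t_1,\dots,t_{d-1})$. Introduce commuting variables $y(t)$, $t>0$, and put $y(0)=1$. Define a linear functional on polynomials of degree at most $|\mathcal I|$ by
$$
L(1)=1,\qquad L\big(y(t_1)\cdots y(t_d)\big)=G_d(\mathbf t).
$$
Put $r_k(s,t)=\exp(-\int_s^t\mu_{(k)})$ and $r_0=1$, so that $1=r_0=r_1\ge r_2\ge\dots$. Call a polynomial *admissible for rank $k$* if it is $y(t)$, or if it is $y(s)-\rho y(t)$ with $s\le t$ and $0\le\rho\le r_k(s,t)$.

**Lemma A.1.** If $N\le|\mathcal I|$ and $p_k$ is admissible for rank $k$ for $k=1,\dots,N$, then $L(p_1\cdots p_N)\ge0$.

*Proof.* Since $y(s)-\rho y(t)=(y(s)-r_ky(t))+(r_k-\rho)y(t)$, we may assume that $\rho=r_k(s,t)$ in each factor of the second kind. Let $T$ exceed all times involved and let $\varepsilon>0$. Put $m_k=\mu_{(k)}+\varepsilon$ and $e_k(t)=\exp(-\int_0^tm_k)$.

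On $\mathcal X=(0,T]\cup\{\infty\}$, define random signed measures by
$$
\nu_{k,i}(\{x\in\mathcal X:x>t\})=e_k(t)e^{M_i(t)}\mathbf 1\{\tau_i>t\},\qquad0\le t\le T.
$$
The measure $\nu_{k,i}$ consists of a positive atom and the density $(m_k-\mu_i)e_ke^{M_i}$ on $(0,\tau_i\wedge T)$. Its total variation has a deterministic bound. Its restriction to $A_{k,i}=\{x\le T:\mu_i(x)\le m_k(x)\}\cup\{\infty\}$ is non-negative.

For distinct names $i_1,\dots,i_N$, the signed measure $\nu=\mathbb E[\bigotimes_k\nu_{k,i_k}]$ has survival function $G_N(\mathbf t)\prod_ke_k(t_k)$, by (3). Hence $\nu$ does not depend on the names. It is therefore non-negative on each of the countably many sets $\prod_kA_{k,i_k}$ with distinct $i_k$.

These sets cover $\mathcal X^N$. Indeed, given $\mathbf x$, at least $k$ names $i$ satisfy $x_k\in A_{k,i}$, so distinct names can be chosen successively for $k=1,\dots,N$. Thus $\nu\ge0$.

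Evaluate $\nu$ on a box. A side $(s,t]$ contributes the factor $e_k(s)y(s)-e_k(t)y(t)$ inside $L$, and a side $\{x>t\}$ contributes $e_k(t)y(t)$. Letting $\varepsilon\downarrow0$ proves the claim. ∎

Since $y(s)-y(t)$ is admissible for rank 1, each $G_d$ is decreasing in every argument and takes values in $[0,1]$.

### A.2 Proof of Theorem 3.1

The proof uses two standard devices: weighting survivors by inverse survival probabilities, and comparing factorial with ordinary moments as in finite de Finetti theorems (Diaconis and Freedman, 1980). Write $(k)_m=k(k-1)\cdots(k-m+1)$.

Put $\eta=4\sqrt{\log\kappa/\kappa}$. The claimed bound is $10d\eta$, which is trivial if $d\eta>1/10$. We may therefore assume $\eta\le1/10$, which implies $\kappa\ge4$. Put $w=4/\kappa\le\eta^2$.

Choose a grid $0=s_0<\dots<s_n=T$ containing $\theta_N,\dots,\theta_\kappa$ such that

- $1/r_N(s_{l-1},s_l)\le1+\eta/2$ for all $l$;
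- rounding all arguments down to the grid changes each $G_d$, $d\le N$, by at most $\eta$ on $[0,T]^d$.

The second requirement can be met by (3). The functions $M_1,\dots,M_N$ are continuous, and the probabilities $\mathbb P(s_{l-1}<\tau_i<s_l)$, $i\le N$, can be made uniformly small. Write $y_l=y(s_l)$.

**Step 1: an auxiliary death process.** For a path of integers $\mathbf k=(k_0,\dots,k_l)$ with $N=k_0\ge\dots\ge k_l\ge0$, put $\rho_j=r_{k_{j-1}}(s_{j-1},s_j)$ and
$$
q_{\mathbf k}=\prod_{j=1}^l\binom{k_{j-1}}{k_j}\rho_j^{k_j}(y_{j-1}-\rho_jy_j)^{k_{j-1}-k_j},\qquad \pi_{\mathbf k}=q_{\mathbf k}\,y_l^{k_l}.
$$
The linear factors from step $j$ are admissible for the ranks $k_j+1,\dots,k_{j-1}$. So $q_{\mathbf k}$ leaves the ranks $1,\dots,k_l$ unused, and Lemma A.1 gives $L(\pi_{\mathbf k})\ge0$.

If $\mathbf k$ ends at index $l-1$ with value $k$, the binomial theorem gives, for $0\le m\le k$,
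$$
\sum_{k'=0}^k(k')_m\,\rho_l^{-m}\,\pi_{(\mathbf k,k')}=(k)_m\,q_{\mathbf k}\,y_{l-1}^{k-m}y_l^m.\tag{7}
$$
The case $m=0$, together with $\pi_{(N)}=1$, shows that
$$
\mathbb P\big((K_0,\dots,K_l)=\mathbf k\big)=L(\pi_{\mathbf k})
$$
consistently defines a decreasing process $K$ on a new probability space. Evaluate the $\rho_j$ along $K$ and put
$$
W_l=\frac1{N\rho_1\cdots\rho_l},\qquad X_l=K_lW_l,\qquad Y_l=\min_{j\le l}X_j.
$$
The process $W$ is increasing and predictable, and $X_0=1$. Define $J_t=-\log Y_l$ for $s_l\le t<s_{l+1}$, where $s_{n+1}=\infty$. This is a common process.

**Step 2: supermartingales.** For $1\le m\le k$, the polynomial $y_{l-1}^k-y_{l-1}^{k-m}y_l^m$ equals $y_{l-1}-y_l$ times a sum of monomials of degree $k-1$ in $y_{l-1},y_l$. Rank 1 is unused in $q_{\mathbf k}$, so Lemma A.1 yields
$$
L(q_{\mathbf k}y_{l-1}^{k-m}y_l^m)\le L(\pi_{\mathbf k}).
$$
By (7), $((K_l)_mW_l^m)_l$ is a non-negative supermartingale for every $m$. Note that once $K_l<m$, it stays at zero.

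Fix $d\le N$ and grid indices $l_1\ge\dots\ge l_d$. Put
$$
V_l=\prod_{j=1}^d(K_{l\wedge l_j}-j+1)_+\,W_{l\wedge l_j},\qquad m_l=\#\{j:l_j\ge l\}.
$$
Then $V_l=B(K_l)_{m_l}W_l^{m_l}$ and $V_{l-1}=B(K_{l-1})_{m_l}W_{l-1}^{m_l}$, with the same factor $B\ge0$, which is known at index $l-1$. Hence $V$ is a supermartingale.

Moreover, (7) gives the identity of rational functions
$$
\sum_{\mathbf k=(k_0,\dots,k_l)}V_l(\mathbf k)\pi_{\mathbf k}=\Big(\frac{y_l}{y_{l-1}}\Big)^{m_l}\sum_{\mathbf k=(k_0,\dots,k_{l-1})}V_{l-1}(\mathbf k)\pi_{\mathbf k}.
$$
Since $\prod_l(y_l/y_{l-1})^{m_l}=\prod_jy_{l_j}$, iteration gives the polynomial identity $\sum_{\mathbf k}V_n(\mathbf k)\pi_{\mathbf k}=V_0\prod_jy_{l_j}$. Applying $L$, we obtain
$$
\mathbb E[V_n]=\frac{(N)_d}{N^d}\,G_d(s_{l_1},\dots,s_{l_d}).\tag{8}
$$

**Step 3: the weights stay small.** Let $\zeta$ be the first index with $X_l>Y_l+2\eta$, and let $\zeta=\infty$ if there is none. Since $Y_l\le1$ and $X_l\le(1+\eta/2)X_{l-1}$,
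$$
X_l\le1+3\eta\le2\qquad\text{for }l\le\zeta\wedge n.\tag{9}
$$

We claim that, for $k=N,\dots,\kappa$, we have $W_l\le3/(k-1)$ whenever $l\le\zeta\wedge n$ and $s_l\in[\theta_k,\theta_{k-1}]$. Fix such $k$ and $l$. At the grid point $\theta_k$, the weight is at most $3/k$. This holds for $k=N$ because $W_0=1/N$, and for smaller $k$ by downward induction.

Let $p\le l$ be the last index with $W_p\le3/k$, so that $s_p\ge\theta_k$. If $p=l$, we are done. Otherwise $W_{p+1}>3/k$, and so $W_p>2/k$ by the choice of the grid. Since $W$ is increasing, (9) gives $K_j<k$ for $p\le j<l$. Therefore
$$
W_l\le W_p\exp\Big(\int_{s_p}^{s_l}\mu_{(k)}\Big)\le\frac3k\,e^{1/k}\le\frac3{k-1},
$$
which proves the claim. As $\theta_{\kappa-1}>T$, we conclude that
$$
W_l\le\frac3{\kappa-1}\le w\qquad\text{for }l\le\zeta\wedge n.\tag{10}
$$

**Step 4: $X$ is nearly decreasing.** Put $\beta=\eta/(2w)$. By Step 2,
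$$
U_l=(1+\beta W_l)^{K_l}=\sum_{m=0}^N\frac{\beta^m}{m!}(K_l)_mW_l^m
$$
is a supermartingale. From $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, together with (9) and (10),
$$
\beta X_l-\beta^2w\le\log U_l\le\beta X_l\qquad\text{for }l\le\zeta\wedge n.
$$

Let $\sigma_j$ be the first index with $X_l\le j\eta$. On $\{\zeta\le n\}$ there is $j\in\{1,\dots,\lceil1/\eta\rceil\}$ with $(j-1)\eta\le Y_\zeta\le j\eta$. For this $j$, the event
$$
B_j=\{\sigma_j\le\zeta\le n,\ X_\zeta>(j+1)\eta\}
$$
occurs. Optional stopping between $\sigma_j$ and $\zeta\wedge n$ gives
$$
\mathbb P(B_j)\,e^{\beta(j+1)\eta-\beta^2w}\le e^{\beta j\eta}.
$$
Thus $\mathbb P(B_j)\le e^{-\eta^2/(4w)}=1/\kappa$, and
$$
\mathbb P(\zeta\le n)\le\frac2{\eta\kappa}\le\eta.\tag{11}
$$

**Step 5: comparison.** Let $d\eta\le1/10$. Then $(1+3\eta)^d\le3/2$ and $dw\le\eta$.

On $\{\zeta>n\}$, the $j$th factor of $V_n$ lies in $[X_{l_j}-dw,X_{l_j}]$, and hence within $2\eta$ of $Y_{l_j}$. On this event, (9) gives $|V_n-\prod_jY_{l_j}|\le3d\eta$.

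On the complementary event, optional stopping, (9) and (11) give
$$
\mathbb E[V_n;\zeta\le n]\le\mathbb E[V_\zeta;\zeta\le n]\le\tfrac32\eta,\qquad \mathbb E\Big[\prod_jY_{l_j};\zeta\le n\Big]\le\eta.
$$
Also $1-(N)_d/N^d\le d^2/N\le d^2w\le d\eta$. By (8), and allowing for rounding to the grid, the total error is at most
$$
3d\eta+\tfrac32\eta+d\eta+\eta\le10d\eta.\qquad∎
$$

### A.3 Proof of Theorem 2.4

**Part 1.** By right-continuity, name $i$ survives time $t$ exactly when $M_i(t)+J_t<E_i$. Conditioning on $J$ shows that the sequence is generated by $J$ if and only if (3) holds with
$$
G_d(\mathbf t)=\mathbb E\Big[\prod_{j=1}^de^{-J_{t_j}}\Big]\quad\text{for all }d\text{ and }\mathbf t.\tag{12}
$$
This gives (4). The margins determine the differences $\mu_i-\mu_j$ almost everywhere, and hence $\mu_i=\sup_j(\mu_i-\mu_j)$. So the law of the sequence determines the $G_d$. These are the mixed moments of the bounded process $e^{-J}$, and they determine its law.

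**Part 2.** By (D) and Theorem 3.1, there are common processes $J^m$ with $\mathbb E[\prod_j\exp(-J^m_{t_j})]\to G_d(\mathbf t)$ for all $d$ and $\mathbf t$. The decreasing functions from the non-negative rationals to $[0,1]$ form a compact metrizable space in the product topology. A subsequence of $e^{-J^m}$ therefore converges in law to a random decreasing function $Z$. Its mixed moments are given by $G_d$ at rational arguments.

Put $J_t=-\log\lim_{q\downarrow t}Z_q$, where the limit is over rationals $q>t$. This process is increasing and right-continuous. Bounded convergence and right-continuity of $G_d$ give (12). Finally, $G_1(0)=1$ forces $J_0=0$ almost surely.

**Part 3.** Put $\gamma_0=1$ and $\gamma_k(t)=G_k(t,\dots,t)$. When these functions are positive, put $u_k(s,t)=\gamma_k(t)/\gamma_k(s)$. Consider the identity
$$
G_d(\mathbf t)=\prod_{k=1}^du_k(t_{k+1},t_k)=\prod_{k=1}^d\frac{\gamma_k(t_k)}{\gamma_{k-1}(t_k)},\qquad t_1\ge\dots\ge t_d\ge t_{d+1}=0.\tag{13}
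$$

Suppose first that $J$ has independent increments. Then $\gamma_k\ge S_0^k>0$, and $u_k(s,t)$ is the Laplace transform at $k$ of the increment over $(s,t]$. Writing $\sum_jJ_{t_j}$ in terms of increments, as Hofert and Vrins do, gives (13). This yields (1) and the product form.

Conversely, suppose that the product form holds. For $t_1\ge\dots\ge t_d$, write $G_d(\mathbf t)=\prod_k\chi_k(t_k)$ with positive functions normalized by $\chi_k(0)=1$. Evaluation at $(t,\dots,t,0,\dots,0)$ gives $\chi_1\cdots\chi_k=\gamma_k$, so (13) holds. We show that $(u_k(s,t))_{k\ge0}$ is a moment sequence. An analysis over short intervals is also used by Mai et al. (2016).

Fix $N$ and $s\le t$. Define a signed measure on the subsets $A$ of $\{1,\dots,N\}$ by the weights
$$
Q_{s,t}(A)=\frac{L\big(y(t)^{|A|}(y(s)-y(t))^{N-|A|}\big)}{\gamma_N(s)}.
$$
By (13), $\sum_{A\supseteq B}Q_{s,t}(A)=u_{|B|}(s,t)$ for every $B$. These sums determine $Q_{s,t}$ and show that its total mass is one. They are also multiplicative over adjacent intervals. Hence, for a partition $s=s_0<\dots<s_n=t$, the measure $Q_{s,t}$ is the image of $\bigotimes_lQ_{s_{l-1},s_l}$ under intersection of sets. In total variation,
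$$
\|Q_{s,t}\|\le\prod_{l=1}^n\|Q_{s_{l-1},s_l}\|.\tag{14}
$$

Now consider an interval $(s,t]$ for which $\rho=r_N(s,t)\ge1/2$. Put
$$
\delta=1-\rho,\qquad \delta'=1-u_1(s,t),\qquad D=y(s)-\rho y(t),\qquad b_j=\frac{L(D^jy(t)^{N-j})}{\gamma_N(s)}.
$$
Lemma A.1 gives $b_j\ge0$. The binomial theorem gives
$$
\sum_j\binom Nj\rho^{N-j}b_j=1,\qquad \sum_jj\binom Nj\rho^{N-j}b_j=N\big(1-\rho u_1(s,t)\big)\le N(\delta+\delta').
$$
Thus $b_0\le2^N$, and $b_j\le N2^N(\delta+\delta')$ for $j\ge1$.

Let $j=N-|A|$. If $j\le1$, then $Q_{s,t}(A)\ge0$ by Lemma A.1. If $j\ge2$, the identity $y(s)-y(t)=D-\delta y(t)$ gives
$$
Q_{s,t}(A)=\sum_{i=0}^j\binom ji(-\delta)^ib_{j-i}\ge-C_N\delta(\delta+\delta').
$$
Consequently $\|Q_{s,t}\|\le1+C_N'\delta(\delta+\delta')$, where $C_N$ and $C_N'$ depend only on $N$.

Apply this estimate to the intervals of a fine partition in (14). We have
$$
\sum_l(\delta_l+\delta_l')\le\int_0^t\mu_{(N)}-\log S_0(t)<\infty,
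$$
and $\max_l\delta_l\to0$ as the mesh tends to zero. Hence $\|Q_{s,t}\|\le1$ for all $s\le t$. Since the total mass is one, $Q_{s,t}\ge0$. As $N$ was arbitrary,
$$
\sum_{i=0}^j\binom ji(-1)^iu_{k+i}(s,t)\ge0\qquad\text{for all }j,k\ge0.
$$

Hausdorff's theorem (Feller, 1971, Section VII.3) states that such a sequence, with $u_0=1$, is the moment sequence of a unique probability law on $[0,1]$. Let $P_{s,t}$ be the image of that law under $-\log$. Multiplicativity of the $u_k$ gives $P_{s,t}*P_{t,v}=P_{s,v}$ for $s\le t\le v$.

Kolmogorov's extension theorem now provides a process with independent increments having these laws. By (13), it satisfies (12). Taking right limits along the rationals, as in Part 2, yields a common process that still satisfies (12). It therefore has the same finite-dimensional laws, and in particular independent increments. ∎

### A.4 Proof of Theorem 2.5

Assume (c), and put $c_k=\max\{1,Ca_{(k)}\}$. Then $\mu_{(k)}\le c_kh$. If $(a_{(k)})$ is bounded, $\sum_k1/(kc_k)$ diverges. If it is unbounded, then $a_i\to\infty$, all $a_{(k)}$ are positive, and the series diverges by (c). Lemma 2.2 gives (b). Theorem 2.4 shows that (b) implies (a).

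Now suppose that (c) fails. Then $a_i\to\infty$, and we may renumber the names so that $a_1\le a_2\le\dots$. We construct (5) as a signed mixture of two product laws. For signed mixtures in finite exchangeability, see Kerns and Székely (2006).

Put $b_k=\min\{a_{2^k},2^k\}$ for $k\ge0$. By Cauchy condensation, $\sum_k1/b_k<\infty$, so $x_k=\sum_{j\ge k}2/b_j$ decreases to zero. Define $\varphi(0)=0$, $\varphi=1$ on $[x_0,\infty)$, and
$$
\varphi(x)=\exp\big(-2k-b_k(x_k-x)\big),\qquad x_{k+1}\le x<x_k.
$$
This function is continuous and increasing. On $[x_{k+1},x_k)$, its right derivative satisfies $\varphi'=b_k\varphi\le(2e^{-2})^k$. In particular, $\varphi$ is Lipschitz. Set $\varphi'(0)=0$ and
$$
\varepsilon_i=\sup_{x\ge0}\big(\varphi'(x)/a_i-\varphi(x)\big)_+.
$$
Let $2^m\le i<2^{m+1}$. The intervals with $k\le m$ contribute nothing to this supremum, because $b_k\le a_i$. Hence $\varepsilon_i\le(2e^{-2})^m/a_1$, and
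$$
\sum_i\varepsilon_i\le\frac1{a_1}\sum_{m\ge0}(4e^{-2})^m<\infty.
$$

Choose $c\in(0,1/2]$ with $\prod_i(1+2c\varepsilon_i)\le2$. Put $H(t)=\int_0^th$ and $g=c\,\varphi\circ H$. The functions $S_i(1-g)$ and $S_i(1-2g)$ are survival functions of laws on $(0,\infty]$. Let $f_i$ and $\tilde f_i$ be their densities with respect to Lebesgue measure plus a unit mass at $\infty$. Almost everywhere on $(0,\infty)$, we have $g'=c\varphi'(H)h$ and $h\le\lambda_i/a_i$, so
$$
f_i=S_i\big(\lambda_i(1-g)+g'\big)\ge\tfrac12S_i\lambda_i,\qquad \tilde f_i-f_i=S_i(g'-\lambda_ig)\le c\,\varepsilon_iS_i\lambda_i.
$$
Also $\tilde f_i(\infty)\le f_i(\infty)$. Thus $\tilde f_i\le(1+2c\varepsilon_i)f_i$ almost everywhere, and the functions
$$
2\prod_{i=1}^df_i(t_i)-\prod_{i=1}^d\tilde f_i(t_i),\qquad d\in\mathbb N,
$$
are non-negative. They form a consistent family of probability densities.

The resulting sequence has margins $2S_i(1-g)-S_i(1-2g)=S_i$ and dependence functions (5). Since $\Omega_2(t,t)<1$ when $H(t)>0$, it violates (6). It is therefore not generated by a common process, and (a) fails. ∎

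### A.5 Proof of Proposition 5.1

Conditioning on $J^1,\dots,J^p$ shows that (b) implies (a).

Assume (a). Each joint survival function has the form $G(\mathbf t)\exp(-\sum M_{ci}(t_{ci}))$, where $G$ depends on the names only through their sectors. Let $F$ be an event that confines finitely many default times outside sector 1 to intervals $(s,t]$ with $t\le\infty$.

If $\mathbb P(F)>0$, inclusion–exclusion shows that sector 1 satisfies (3) under $\mathbb P(\cdot\mid F)$, with some functions $G_d^F$. The proof of Part 2 of Theorem 2.4, including Appendices A.1 and A.2, uses only (3), (D) and the conditions on the $\mu_i$ in (2). It uses no assumption on $S_0$. So $G_d^F$ has the form (12) and is itself a survival function.

Now delete the factors $e^{-M_{1i}}$ from all joint survival functions. The new functions give a box $B\times F$ the mass of $B$ under $G_d^F$, multiplied by $\mathbb P(F)$. They give it mass zero if $\mathbb P(F)=0$. All these masses are non-negative, and the functions are right-continuous and consistent. They therefore define a new array of default times with the same $G$ and with $M_{1i}=0$.

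Repeating this for sectors $2,\dots,p$ gives an array with joint survival functions $G$. Its law is invariant under separate permutations within the sectors. De Finetti's theorem for such arrays (Aldous, 1985, Section 3) provides random survival functions $Z^1,\dots,Z^p$, given which the variables are independent and those in sector $c$ have survival function $Z^c$. Hence $G(\mathbf t)=\mathbb E[\prod Z^c(t_{ci})]$, and (b) holds with $J^c=-\log Z^c$. ∎
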